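\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator{\sgn}{sgn}

\title{The maximum number of eigenvalues of a real matrix of order four
over proper cones with $m$ extreme rays is $10m-15$}
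\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a closed convex cone $K\subset\R^n$ with dual cone $K^*$, a real
number $\lambda$ is a $K$-eigenvalue of $A\in\R^{n\times n}$ if
$$
K\ni x\perp Ax-\lambda x\in K^*
$$
for some $x\neq0$. Adly recently proved that a matrix of order $4$ has
at most $23$ eigenvalues relative to the orthant. We show that this
bound fails for suitable simplicial cones arbitrarily close to the
orthant, on which $25$ eigenvalues occur. More generally, for every
$m\geq4$, the largest number of $K$-eigenvalues, taken over all real
matrices of order $4$ and all proper polyhedral cones $K\subset\R^4$
with $m$ extreme rays, is exactly $10m-15$. The upper bound comes from
the signs of the local fixed point indices. For a proper polyhedral cone
in $\R^4$ with $v$ extreme rays and $f$ facets, it reads $2v+4f+1$. We
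construct a cone attaining this bound for every possible pair $(v,f)$
with $v\leq f$. The construction combines an explicit two-scale matrix
pair with a subdivision of two facets of the orthant, and it can be
checked by hand.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Cone-constrained eigenvalues are defined by a complementarity condition.
Let $K\subset\R^n$ be a polyhedral cone which is proper, that is,
pointed and with nonempty interior. Its dual is
$K^*=\{w:\langle w,y\rangle\geq0\text{ for all }y\in K\}$. For
$A\in\R^{n\times n}$, let $\sigma(A,K)$ be the set of real numbers
$\lambda$ for which the system
$$
x\in K,
\qquad
Ax-\lambda x\in K^*,
\qquad
\langle x,Ax-\lambda x\rangle=0
$$
has a solution $x\neq0$. The capacity of $K$ is
$$
c(K):=\max_{A\in\R^{n\times n}}|\sigma(A,K)|.
$$
When $K=\R^n_+$, one obtains the Pareto eigenvalues of Seeger
\cite{Seeger1999} and the Pareto capacity of order $n$.

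Baillon and Seeger \cite{BaillonSeeger2021} proved that $c(\R^3_+)=9$.
Adly \cite{Adly4} recently proved that
$$
c(\R^4_+)=23,
$$
the lower bound being supplied by a matrix of Qi reported in
\cite{AdlySeeger2011}. Adly uses the Lefschetz-Hopf formula to show that
a generic matrix has an odd number of Pareto eigenvalues. He then rules
out the value $25$ through a detailed study of signs, based on
\cite{Adly3}, and treats the remaining matrices by perturbation.

Less is known for other polyhedral cones. By the facial description of
Seeger and Torki \cite{SeegerTorki2003}, each element of $\sigma(A,K)$
is an ordinary eigenvalue of the compression of $A$ to the span of a
face; see also \cite{PintoSeeger2010}. Hence
\begin{equation}
\label{eq:classical}
c(K)\leq\sum_F\dim F,
\end{equation}
where $F$ runs over the nonzero faces of $K$, including $K$. For a cone
in $\R^4$ with $m$ extreme rays, this gives $c(K)\leq13m-20$. We are
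not aware of an earlier determination of the best bound for any
$m\geq4$, or of an example with more than $23$ eigenvalues on a
simplicial cone in $\R^4$, which is the case $m=4$.

We ask how far Adly's bound extends beyond the orthant. It turns out
that it does not extend to any neighborhood of $\R^4_+$, even among
simplicial cones. Here the distance between two cones is the Hausdorff
distance between their intersections with the unit sphere.

\begin{theorem}
\label{thm:main}
Let $m\geq4$. Every proper polyhedral cone $K\subset\R^4$ with $m$
extreme rays satisfies $c(K)\leq10m-15$. Every neighborhood of $\R^4_+$
contains such a cone with
$$
c(K)=10m-15.
$$
\end{theorem}

For $m=4$, the maximum is $25$, precisely the value excluded in
\cite{Adly4} for the orthant. Theorem~\ref{thm:main} is a consequence of
a finer result, which takes the number of facets into account.

\begin{theorem}
\label{thm:faces}
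\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every proper polyhedral cone $K\subset\R^4$ with $v$ extreme rays
and $f$ facets satisfies
$$
c(K)\leq2v+4f+1.
$$
\item If $4\leq v\leq f\leq2v-4$, every neighborhood of $\R^4_+$
contains a proper polyhedral cone $K$, with $v$ extreme rays and $f$
facets, such that $|\sigma(A,K)|=2v+4f+1$ for all $A$ in a nonempty open
subset of $\R^{4\times4}$.
\end{enumerate}
\end{theorem}

The inequalities $v\geq4$ and $f\leq2v-4$ hold for all proper polyhedral
cones in $\R^4$. Thus $v\leq f$ is the only restriction in (ii).

There are three steps in the proof. The first extends the fixed point
argument of \cite{Adly4} to polyhedral cones and keeps track of the sign
of each local index. This sign is negative exactly when the eigenvalue
occupies an even position in the real spectrum of its face. We obtain,
in every order and for every matrix,
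$$
|\sigma(A,K)|\leq1+2\sum_F\left\lfloor\frac{\dim F}2\right\rfloor.
$$
In the second step, we give a pair $(A,B)$ of order $4$ with $25$ regular
eigenpairs on the orthant. Fourteen of them are found at one scale and
eleven at another. The matrix $B$ is triangular up to a permutation, and
this allows us to replace it by a symmetric matrix close to the identity.

In the third step, we bend the facets $x_3=0$ and $x_4=0$ near the
hyperplane $x_1=x_2$. The example is designed so that five eigenvectors
on these facets lie in this hyperplane. All five split at once, and each
new extreme ray can contribute ten eigenvalues. The creation of
equilibria by small truncations is familiar in the statics of convex
bodies \cite{VarkonyiDomokos2006}. The point here is that one
modification of the cone serves five different eigenvalues.

Section~\ref{sec:faces} collects the facts about regular eigenpairs, and
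Section~\ref{sec:index} proves the upper bound. The example with $25$
eigenpairs is in Section~\ref{sec:example}, and the subdivision is in
Section~\ref{sec:subdivision}. Section~\ref{sec:proof-main} assembles
the proofs of both theorems and derives consequences for matrix pairs
and for order three.

\section{Faces, regularity, and facial simplicity}
\label{sec:faces}

Throughout, $K$ denotes a proper polyhedral cone in $\R^n$, and faces
are nonzero. We write $E_F:=\Span F$, so that $F=K\cap E_F$. The standard
basis is $e_1,\ldots,e_n$, and $\|\cdot\|$ is the Euclidean norm or the
associated operator norm.

\subsection{Regular eigenpairs}

Our construction passes through pairs of matrices, so we state the
definition in that setting. No assumption is made on $B$.

\begin{definition}
Let $A,B\in\R^{n\times n}$. An eigenpair of $(A,B)$ on $K$ is a pair
$(\lambda,x)$, with $\lambda\in\R$ and $x\in K\setminus\{0\}$, whose
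slack $w:=(A-\lambda B)x$ satisfies
$$
w\in K^*,
\qquad
\langle x,w\rangle=0.
$$
Its support is the face $F$ containing $x$ in its relative interior. Let
the columns of $V$ form a basis of $E_F$, and put
$$
\chi_F(t):=\det\bigl(V^\top(A-tB)V\bigr).
$$
The eigenpair is regular if $\lambda$ is a simple root of $\chi_F$ and
$K\cap w^\perp=F$.
\end{definition}

Eigenpairs are counted up to positive multiples of $x$. A change of
basis multiplies $\chi_F$ by a positive constant. The slack is
nonnegative on $F$ and vanishes at a relative interior point, so
$w\perp E_F$ and $\chi_F(\lambda)=0$. The condition $K\cap w^\perp=F$
means that $w$ is positive on the generators of the extreme rays outside
$F$.

On the orthant, we identify a support with an index set $J$, and write
$123$ for $\{1,2,3\}$, and so on. Then $\chi_J(t)$ is a principal minor
of $A-tB$, and the condition on the slack is $w_i>0$ for $i\notin J$. For
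$B=\Id$, this is the regularity of Baillon and Seeger
\cite{BaillonSeeger2020}.

Three invariance properties will be used.

\begin{lemma}
\label{lem:invariance}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $G$ be invertible. Then $(\lambda,x)$ is an eigenpair of
$(G^\top AG,G^\top BG)$ on $K$ if and only if $(\lambda,Gx)$ is an
eigenpair of $(A,B)$ on $GK$. Regularity is preserved.
\item Let $D_1,D_2$ be positive diagonal matrices and let
$\varepsilon>0$. Then $(\mu,x)$ is a regular eigenpair of
$(D_1AD_2,\varepsilon D_1BD_2)$ on $\R^n_+$ if and only if
$(\varepsilon\mu,D_2x)$ is a regular eigenpair of $(A,B)$ on $\R^n_+$.
\item If two proper polyhedral cones coincide near $x$, a regular
eigenpair $(\lambda,x)$ on one of them is a regular eigenpair on the
other.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two assertions follow by substitution. For the third, the two
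cones have the same tangent cone $T=K+\R x$ at $x$. The span of the
support is the largest linear subspace of $T$. The conditions on the
slack say that it vanishes on this subspace and is positive on the rest
of $T$.
\end{proof}

Simple roots can be continued even when $B$ is singular. The argument is
standard; compare \cite[Proposition~3]{BaillonSeeger2020}.

\begin{lemma}
\label{lem:continuation}
Let $P,Q$ be real square matrices, let $\lambda$ be a simple real root of
$\det(P-tQ)$, and let $(P-\lambda Q)y=0$ with $y\neq0$. As $(P',Q')$
tends to $(P,Q)$, the polynomial $\det(P'-tQ')$ has a simple real root
$\lambda'\to\lambda$, with a kernel vector $y'\to y$.

In particular, a regular eigenpair of $(A,B)$ on $K$ continues to a
nearby regular eigenpair, with the same support, of every pair close to
$(A,B)$.
\end{lemma}

\begin{proof}
The implicit function theorem gives $\lambda'$. By Jacobi's formula for
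the derivative of a determinant, the adjugate of $P-\lambda Q$ is
nonzero. The kernel is therefore a line, and $y$ is a multiple of a
column of the adjugate. Take for $y'$ the same multiple of the same
column of the adjugate of $P'-\lambda'Q'$.

For the last assertion, apply this to $V^\top AV$ and $V^\top BV$. The
continued vector stays in the relative interior of $F$. Its slack is
orthogonal to $E_F$ and stays positive on the finitely many generators
outside $F$.
\end{proof}

\subsection{Facially simple matrices}

By an eigenpair of $A$ we mean an eigenpair of $(A,\Id)$. Let $P_F$ be
the orthogonal projection onto $E_F$, and let $A_F:=P_FA|_{E_F}$ be the
compression of $A$. In this case, $\chi_F(t)$ is a positive multiple of
$\det(A_F-t\Id)$.

The following notion is modelled on the principally simple matrices of
Kielstra \cite{Kielstra2023}, as used in \cite[Section~2]{Adly4}.

\begin{definition}
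The matrix $A$ is facially simple for $K$ if all complex eigenvalues of
each $A_F$ are simple, and compressions to different faces have disjoint
complex spectra.
\end{definition}

Such matrices allow us to count eigenpairs in place of eigenvalues.

\begin{proposition}
\label{prop:density}
The facially simple matrices for $K$ are dense in $\R^{n\times n}$. For
such a matrix, all eigenpairs on $K$ are regular, and different
eigenpairs have different eigenvalues.
\end{proposition}

\begin{proof}
For density, it suffices to show that the discriminants and pairwise
resultants of the characteristic polynomials of the $A_F$ are nonzero
polynomials in $A$. For the discriminants, this holds because $A_F$ can
be any operator on $E_F$.

Let $F\neq H$ be faces, labelled so that $E_F\not\subset E_H$. Choose
$y\perp E_H$ which is not orthogonal to $E_F$, and a basis
$x_1,\ldots,x_k$ of $E_F$ with $\langle y,x_i\rangle=1$. Choose $M$ with
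$Mx_i=ix_i$, and put
$$
A:=M+s(x_1+\cdots+x_k)y^\top,
\qquad
p(t):=\prod_{i=1}^k(t-i).
$$
Then $A_H=M_H$, whereas $\det(t\Id-A_F)=p(t)-sp'(t)$. Since $p$ and $p'$
have no common root, the spectra of $A_F$ and $A_H$ are disjoint for all
but finitely many $s$.

Now let $A$ be facially simple, and let $(\lambda,x)$ be an eigenpair
with support $F$ and slack $w$. The face $H:=K\cap w^\perp$ contains $x$
and satisfies $A_Hx=\lambda x$. Hence $H=F$, and the eigenpair is
regular. Finally, $\lambda$ determines $F$, and it determines $x$ up to
a multiple because it is simple for $A_F$.
\end{proof}

\section{Fixed point formulation and the upper bound}
\label{sec:index}

\subsection{The sign of the local index}

Fix $u$ in the interior of $K^*$, and consider the polytope
$$
\Delta:=\{x\in K:\langle u,x\rangle=1\}.
$$
The nearest point map $\pi$ onto $K$ is characterized by
\begin{equation}
\label{eq:projection}
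\pi(z)=p
\quad\Longleftrightarrow\quad
p\in K,\quad p-z\in K^*,\quad\langle p,p-z\rangle=0.
\end{equation}
For $\gamma>\|A\|$, define
$$
\Phi_A:\Delta\longrightarrow\Delta,
\qquad
\Phi_A(x):=\frac{\pi(\gamma x-Ax)}{\langle u,\pi(\gamma x-Ax)\rangle}.
$$
On the orthant, this is the map of \cite[Section~3]{Adly4}, which comes
from the positive-part equation of Adly and Rammal
\cite{AdlyRammal2013}.

The map is well defined. Indeed, $\langle\gamma x-Ax,x\rangle>0$, so
$\pi(\gamma x-Ax)\neq0$ by \eqref{eq:projection}. For $\rho>0$, the
equation $\pi(\gamma x-Ax)=\rho x$ holds exactly when $(\gamma-\rho,x)$
is an eigenpair. Moreover, every eigenpair satisfies
$$
\lambda=r_A(x):=\frac{\langle x,Ax\rangle}{\|x\|^2}<\gamma.
$$
The fixed points of $\Phi_A$ thus correspond bijectively to the
eigenpairs of $A$.

We need the following properties of the fixed point index $\ind(\Phi,U)$,
where $\Phi$ is a continuous self-map of $\Delta$ and $U$ is relatively
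open, with no fixed point on its boundary
\cite[Sections~12 and~16]{GranasDugundji2003}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If finitely many disjoint sets $U$ cover the fixed points, their
indices add up to the Lefschetz number, which is $1$.
\item The index is constant along a homotopy with no fixed point on the
boundary of $U$.
\item If $\Phi$ maps $U$ into a face $Y$ of $\Delta$, the index can be
computed from the restriction $U\cap Y\to Y$. If this restriction is
smooth near a fixed point $x$ in the relative interior of $Y$, with
derivative $L$ at $x$, and $\det(\Id-L)\neq0$, then $x$ is isolated and
has index $\sgn\det(\Id-L)$.
\end{enumerate}

For the orthant, it is shown in \cite[Lemma~3.4]{Adly4} that a regular
eigenpair has index $\pm1$. We follow that proof and determine the sign.
List the real eigenvalues of $A_F$ in nondecreasing order, with
multiplicities, and number their positions $1,2,\ldots$

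\begin{lemma}
\label{lem:local-index}
Let $(\lambda,x)$ be a regular eigenpair of $A$, with $x\in\Delta$ and
support $F$. If $\lambda$ has position $j$ for $A_F$, then $x$ is an
isolated fixed point of $\Phi_A$ of index $(-1)^{j-1}$.
\end{lemma}

\begin{proof}
Put $\rho:=\gamma-\lambda$ and $z:=\gamma x-Ax=\rho x-w$. The point
$P_Fz=\rho x$ is in the relative interior of $F$, and $P_Fz-z=w$ is
positive on the generators outside $F$. Both properties persist near $z$.
By \eqref{eq:projection}, $\pi=P_F$ near $z$.

Thus $\Phi_A$ maps a neighborhood of $x$ into $\Delta\cap F$. Its
restriction to this face is, near $x$,
$$
y\longmapsto\frac{Ty}{\langle u,Ty\rangle},
\qquad
T:=\gamma\Id-A_F.
$$
The derivative on $E_F\cap u^\perp$ is
$Lh=(Th-\langle u,Th\rangle x)/\rho$. Under the identification of this
space with $E_F/\R x$, it is the operator induced by $T/\rho$. Hence
$$
\det(\Id-L)=\prod_\mu\frac{\mu-\lambda}{\rho},
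$$
where $\mu$ runs over the other eigenvalues of $A_F$, with
multiplicities. Conjugate nonreal factors have a positive product, and
exactly $j-1$ real factors are negative. Property (c) gives the result.
When $F$ is a ray, the product is empty and $\Phi_A$ is locally constant,
of index $1$.
\end{proof}

\subsection{A bound for all matrices}

Let $A$ be facially simple, and let $n_+$ and $n_-$ be the numbers of
fixed points of index $1$ and $-1$. Property (a) gives $n_+-n_-=1$, so
\begin{equation}
\label{eq:signed-count}
|\sigma(A,K)|=1+2n_-.
\end{equation}
A face $F$ contributes at most $\lfloor\dim F/2\rfloor$ to $n_-$. We now
show that the resulting bound holds without any simplicity assumption.
As in \cite[Section~6]{Adly4}, we attach an index to each eigenvalue. No
simultaneous regularization is needed, because a different perturbation
may be used for each eigenvalue.

\begin{theorem}
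\label{thm:upper}
For every proper polyhedral cone $K\subset\R^n$ and every
$A\in\R^{n\times n}$,
$$
|\sigma(A,K)|\leq1+2\sum_F\left\lfloor\frac{\dim F}2\right\rfloor.
$$
\end{theorem}

\begin{proof}
For $\lambda\in\sigma(A,K)$, let $h(\lambda)$ be the number of pairs
$(F,j)$ such that $j$ is even and the real eigenvalue of $A_F$ in position
$j$ equals $\lambda$. Then
\begin{equation}
\label{eq:budget}
\sum_{\lambda\in\sigma(A,K)}h(\lambda)
\leq\sum_F\left\lfloor\frac{\dim F}2\right\rfloor.
\end{equation}
Choose $\theta>0$ such that distinct points in the union of the complex
spectra of the $A_F$ are more than $2\theta$ apart. The sets
$$
U_\lambda:=\{x\in\Delta:|r_A(x)-\lambda|<\theta/2\},
\qquad
\lambda\in\sigma(A,K),
$$
are disjoint, cover the fixed points of $\Phi_A$, and have no fixed point
on their boundaries. The integers $\nu(\lambda):=\ind(\Phi_A,U_\lambda)$
add up to $1$. In view of \eqref{eq:budget}, it suffices to prove that
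\begin{equation}
\label{eq:local-inequality}
\nu(\lambda)+2h(\lambda)\geq1
\qquad
\text{for every }\lambda\in\sigma(A,K).
\end{equation}

Fix $\lambda$. Take an open ball $\mathcal N$ centred at $A$, of radius
less than $\theta/2$, such that every $C\in\mathcal N$ has the following
properties: $\|C\|<\gamma$, the map $\Phi_C$ has no fixed point on the
boundary of $U_\lambda$, and no $C_F$ has an eigenvalue on the circle
$|z-\lambda|=\theta$. By (b), $\ind(\Phi_C,U_\lambda)=\nu(\lambda)$ on
$\mathcal N$.

We first find a facially simple $C\in\mathcal N$ with a fixed point in
$U_\lambda$. Take an eigenpair $(\lambda,x)$ of $A$, with $x\in\Delta$,
support $H$ and slack $w$. Choose $w_0\in K^*$ with $K\cap w_0^\perp=H$,
and put
$$
A':=A+s\,\frac{(w_0+x)x^\top}{\|x\|^2},
\qquad s>0.
$$
Then $(\lambda+s,x)$ is an eigenpair of $A'$ with slack $w+sw_0$, and
$K\cap(w+sw_0)^\perp=H$. The operators $A'_H$ and $A_H$ induce the same
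operator on $E_H/\R x$, so $\lambda+s$ is simple for $A'_H$ when $s$ is
small. For such $s$, the eigenpair is regular and $A'\in\mathcal N$.
Lemma~\ref{lem:continuation} and Proposition~\ref{prop:density} now
provide $C$.

Let $k_+$ and $k_-$ count the fixed points of $\Phi_C$ in $U_\lambda$ of
index $1$ and $-1$. We have
$$
1\leq k_++k_-=\nu(\lambda)+2k_-.
$$
It remains to see that $k_-\leq h(\lambda)$. A fixed point
$y\in U_\lambda$ has eigenvalue
$r_C(y)\in(\lambda-\theta,\lambda+\theta)$. By
Lemma~\ref{lem:local-index}, $k_-$ is at most the number of even positions
occupied by eigenvalues in this interval, summed over the operators $C_F$.

Fix $F$, and let $\ell\geq0$ be the multiplicity of $\lambda$ for $A_F$.
No eigenvalue crosses the circle along the segment from $A$ to $C$.
Therefore $C_F$ has at most $\ell$ real eigenvalues in the interval. For
the same reason, $\det(C_F-t\Id)$ and $\det(A_F-t\Id)$ have the same sign
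at $t=\lambda-\theta$. The numbers of real eigenvalues of $C_F$ and $A_F$
below $\lambda-\theta$ thus have the same parity. Consequently, the
eigenvalues of $C_F$ in the interval occupy no more even positions than
$\lambda$ does for $A_F$. Summing over $F$ gives $k_-\leq h(\lambda)$, and
\eqref{eq:local-inequality} follows.
\end{proof}

\section{Twenty-five eigenpairs in order four}
\label{sec:example}

In this section the cone is $\R^4_+$. For $\varepsilon\geq0$, put
$$
A_\varepsilon:=
\begin{pmatrix}
2\varepsilon&8\varepsilon&-\varepsilon&-1\\
2\varepsilon&8\varepsilon&-\varepsilon&-1\\
3\varepsilon&24\varepsilon&-2\varepsilon&3\\
6&54&-4&0
\end{pmatrix},
\qquad
B_0:=
\begin{pmatrix}
1&0&0&-1\\
0&1&0&-1\\
0&0&1&0\\
0&0&-4&1
\end{pmatrix}.
$$

\subsection{The two scales}

The first group of eigenpairs is already present at $\varepsilon=0$.

\begin{lemma}
\label{lem:fourteen}
For each of the seven nonempty sets $I\subseteq\{1,2,3\}$, the pair
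$(A_0,B_0)$ has two regular eigenpairs with support $I\cup\{4\}$. Their
eigenvalues are distinct and larger than $1$.
\end{lemma}

\begin{proof}
When $x_4=1$, the coordinates of $w=(A_0-\lambda B_0)x$ are
\begin{gather*}
w_1=\lambda-1-\lambda x_1,
\qquad
w_2=\lambda-1-\lambda x_2,
\qquad
w_3=3-\lambda x_3,\\
w_4=6x_1+54x_2+4(\lambda-1)x_3-\lambda.
\end{gather*}
Let $\lambda>1$. For $i\in I$, the equation $w_i=0$ determines $x_i>0$.
For $i\in\{1,2,3\}\setminus I$, the choice $x_i=0$ gives $w_i>0$. Put
$$
(\kappa_1,\kappa_2,\kappa_3):=(6,54,12),
\qquad
\kappa:=\sum_{i\in I}\kappa_i.
$$
Then $w_4=\kappa(\lambda-1)/\lambda-\lambda$, and the Schur complement
formula gives
$$
\chi_{I\cup\{4\}}(t)=(-t)^{|I|-1}(t^2-\kappa t+\kappa).
$$
The quadratic factor equals $1$ at $t=1$ and $4-\kappa<0$ at $t=2$. It
has two simple roots larger than $1$, and $w_4=0$ at both.
\end{proof}

The second group has eigenvalues of size $O(\varepsilon)$. To see it,
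we rescale the pair. As $\varepsilon\to0$, the coefficients of
\begin{equation}
\label{eq:rescaling}
\diag(\varepsilon^{-1},\varepsilon^{-1},\varepsilon^{-1},1)\,
(A_\varepsilon-\varepsilon tB_0)\,
\diag(1,1,1,\varepsilon)
\end{equation}
converge to those of
$$
N(t):=
\begin{pmatrix}
2-t&8&-1&-1\\
2&8-t&-1&-1\\
3&24&-2-t&3\\
6&54&-4&0
\end{pmatrix}.
$$

\begin{lemma}
\label{lem:eleven}
The pair $\bigl(N(0),\diag(1,1,1,0)\bigr)$ has the eleven regular
eigenpairs $(\mu,x)$ listed in Table~\ref{tab:eleven}.
\end{lemma}

\begin{table}[ht]
\centering
\small
\caption{The eleven eigenpairs of the rescaled limit.}
\label{tab:eleven}
\begin{tabular}{ccccc}
\toprule
$J$ & $\chi_J(t)$ & $\mu$ & $x^\top$ & $(N(\mu)x)^\top$\\
\midrule
$1$ & $2-t$ & $2$ & $(1,0,0,0)$ & $(0,2,3,6)$\\
$2$ & $8-t$ & $8$ & $(0,1,0,0)$ & $(8,0,24,54)$\\
$12$ & $t(t-10)$ & $10$ & $(1,1,0,0)$ & $(0,0,27,60)$\\
$13$ & $t^2-1$ & $1$ & $(1,0,1,0)$ & $(0,1,0,2)$\\
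$23$ & $(t-2)(t-4)$ & $2$ & $(0,1,6,0)$ & $(2,0,0,30)$\\
$23$ & $(t-2)(t-4)$ & $4$ & $(0,1,4,0)$ & $(4,0,0,38)$\\
$123$ & $-t(t-1)(t-7)$ & $0$ & $(8,1,24,0)$ & $(0,0,0,6)$\\
$123$ & $-t(t-1)(t-7)$ & $1$ & $(1,1,9,0)$ & $(0,0,0,24)$\\
$123$ & $-t(t-1)(t-7)$ & $7$ & $(1,1,3,0)$ & $(0,0,0,48)$\\
$134$ & $6-18t$ & $1/3$ & $(6,0,9,1)$ & $(0,2,0,0)$\\
$1234$ & $72t(t+1)$ & $0$ & $(13,1,33,1)$ & $(0,0,0,0)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
The second column lists principal minors of $N(t)$, and the last column
is obtained by multiplication. In each row, $\mu$ is a simple root, $x$
is positive exactly on $J$, and the slack is zero on $J$ and positive
outside $J$.
\end{proof}

\subsection{Passage to a symmetric matrix}

For $\eta>0$, put
$$
S_\eta:=
\begin{pmatrix}
1&0&0&-\eta\\
0&1&0&-\eta\\
0&0&1&-4\eta\\
-\eta&-\eta&-4\eta&1
\end{pmatrix},
\qquad
d:=e_1-e_2.
$$
The symmetric matrix $S_\eta$ tends to $\Id$ as $\eta\to0$, so it is
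positive definite for small $\eta$.

We now transfer both groups of eigenpairs to $S_\eta$ and record the
features needed for the subdivision.

\begin{proposition}
\label{prop:twenty-five}
For every sufficiently small $\eta>0$, there is $A\in\R^{4\times4}$ such
that
\begin{equation}
\label{eq:left-vector}
d^\top(A-tS_\eta)=-t\,d^\top
\qquad(t\in\R),
\end{equation}
and $(A,S_\eta)$ has $25$ regular eigenpairs on $\R^4_+$ with the
following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Five of them, with supports $12$, $123$, $123$, $124$, $124$,
satisfy $\lambda>0$ and $x_1=x_2$.
\item Each of the other twenty satisfies $x_1\neq x_2$ or has support
$34$ or $1234$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:continuation}, the fourteen eigenpairs of
Lemma~\ref{lem:fourteen} continue to $(A_\varepsilon,B_0)$ for small
$\varepsilon>0$. The eleven eigenpairs of Lemma~\ref{lem:eleven} continue
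to the pair in \eqref{eq:rescaling}. By
Lemma~\ref{lem:invariance}(ii), they give eleven regular eigenpairs of
$(A_\varepsilon,B_0)$. Their eigenvalues tend to zero with $\varepsilon$,
so they differ from the first fourteen.

Fix such an $\varepsilon$. We take it so small that the first fourteen
eigenvalues and those coming from $\mu>0$ are positive, and that
$x_1\neq x_2$ for the two eigenpairs coming from $\mu=0$. For small
$\eta$, all $25$ eigenpairs and these strict conditions persist when
$B_0$ is replaced by
$$
B_\eta:=
\begin{pmatrix}
1&0&0&-1\\
0&1&0&-1\\
0&0&1&-4\eta^2\\
-\eta^2&-\eta^2&-4&1
\end{pmatrix}.
$$
With $D:=\diag(1,1,\eta^2,\eta)$, we have $D^{-1}B_\eta D=S_\eta$. Put
$A:=D^{-1}A_\varepsilon D$. Lemma~\ref{lem:invariance}(ii) gives $25$
regular eigenpairs of $(A,S_\eta)$, with the same eigenvalues, supports,
and first two coordinates.

The first two rows of $A$ are equal, and $d^\top S_\eta=d^\top$. This
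proves \eqref{eq:left-vector}, which can be written
$$
w_1-w_2=-\lambda(x_1-x_2).
$$
Thus $x_1=x_2$ whenever $\lambda\neq0$ and the support contains $1$ and
$2$. The five eigenpairs in (i) come from the rows with $(J,\mu)$ equal
to $(12,10)$, $(123,1)$, $(123,7)$ in Table~\ref{tab:eleven}, and from
$I=\{1,2\}$ in Lemma~\ref{lem:fourteen}. Among the others, the eigenpair
coming from $(123,0)$ has $x_1\neq x_2$. Every remaining support is $34$
or $1234$, or contains exactly one of $1$ and $2$.
\end{proof}

\begin{remark}
In this example, the supports of sizes $1,2,3,4$ carry $2,10,10,3$
eigenpairs, and each of $23$, $24$, $34$ carries two. For $B=\Id$, both
ten values on pair supports and such a triangle are impossible
\cite[Lemmas~4.4 and~4.5]{Adly4}. The proofs of these restrictions use
the fact that the off-diagonal entries of $A-\lambda\Id$ do not depend on
$\lambda$. In our example, three of those of $A-\lambda S_\eta$ change
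sign at $\lambda=1$, between the two groups of eigenvalues, however small
$\eta$ is.
\end{remark}

\section{Subdivision of two facets}
\label{sec:subdivision}

Fix a pair $(A,B)$, with $B=S_\eta$, given by
Proposition~\ref{prop:twenty-five}, and fix integers $0\leq b\leq a$. We
call the five eigenpairs in Proposition~\ref{prop:twenty-five}(i)
central, and normalize them by $x_1=x_2=1$. The slack of each has the form
$w=(0,0,w_3,w_4)^\top\neq0$. Choose $R>1$ such that, for all five,
\begin{equation}
\label{eq:ratio}
\frac{w_j}{2\lambda}>\frac1R
\quad\text{whenever }w_j>0,
\qquad
\frac{w_3+w_4}{2\lambda}<R.
\end{equation}

\subsection{The subdivided cone}

Let $0<\delta<R^{-2a-1}$, and put
$$
s_0:=0,
\qquad
\tau_i:=\delta R^{2i-1},
\qquad
s_i:=\delta R^{2i}
\qquad(1\leq i\leq a).
$$
For $0\leq k\leq a$, define on $[-1,1]$ the convex function
$$
g_k(\tau):=\sum_{i=1}^k(s_i-s_{i-1})\max\{\tau-\tau_i,0\}.
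$$
Its breakpoints are $\tau_1<\cdots<\tau_k$, and its successive slopes are
$s_0<\cdots<s_k$. Its values, slopes, and breakpoints are $O(\delta)$.
Let $\hat g_k$ be the positively homogeneous function on $\R^2_+$ with
$\hat g_k(1+\tau,1-\tau)=g_k(\tau)$, and set
$$
K_\delta:=\bigl\{x\in\R^4:\ x_1\geq0,\ x_2\geq0,\
x_3\geq\hat g_b(x_1,x_2),\ x_4\geq\hat g_a(x_1,x_2)\bigr\}.
$$
This is a proper polyhedral cone. It is generated by $e_3$, $e_4$, and
the polygonal path
$$
\Gamma(\tau):=\bigl(1+\tau,\ 1-\tau,\ g_b(\tau),\ g_a(\tau)\bigr)^\top,
\qquad-1\leq\tau\leq1.
$$
Its extreme rays are generated by $e_3$, $e_4$, $\Gamma(\pm1)$, and
$\Gamma(\tau_1),\ldots,\Gamma(\tau_a)$. Its facets are $x_1=0$, $x_2=0$,
and one facet for each linear piece of $g_b$ and of $g_a$. Their numbers
are therefore
\begin{equation}
\label{eq:face-numbers}
v=a+4,
\qquad
f=a+b+4.
\end{equation}
The cone $K_\delta$ is the image of $\R^4_+$ under the homogeneous map
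$y\mapsto y+\hat g_b(y_1,y_2)e_3+\hat g_a(y_1,y_2)e_4$, which moves unit
vectors by $O(\delta)$. Hence $K_\delta\to\R^4_+$ as $\delta\to0$.

\subsection{Persistence and splitting of the eigenpairs}

The twenty noncentral eigenpairs do not meet the new breakpoints on the
boundary of the cone.

\begin{lemma}
\label{lem:twenty}
Each noncentral eigenpair in Proposition~\ref{prop:twenty-five} is the
limit, as $\delta\to0$, of a regular eigenpair of $(A,B)$ on $K_\delta$.
\end{lemma}

\begin{proof}
If the support is $34$ or $1234$, or if $x_1<x_2$, then $K_\delta$ and
$\R^4_+$ coincide near $x$ for small $\delta$.
Lemma~\ref{lem:invariance}(iii) applies.

Let $x_1>x_2$. In a fixed small neighborhood of $x$, and for small
$\delta$, only the last linear pieces of $g_b$ and $g_a$ are involved.
Thus $\hat g_b$ and $\hat g_a$ agree there with linear forms $\ell_b$ and
$\ell_a$ in $(y_1,y_2)$, whose coefficients are $O(\delta)$. In this
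neighborhood, $K_\delta$ coincides with $G_\delta\R^4_+$, where
$$
G_\delta y:=y+\ell_b(y_1,y_2)e_3+\ell_a(y_1,y_2)e_4.
$$
Since $G_\delta\to\Id$, Lemma~\ref{lem:continuation} continues the
eigenpair to $(G_\delta^\top AG_\delta,G_\delta^\top BG_\delta)$ on the
orthant. Parts (i) and (iii) of Lemma~\ref{lem:invariance} transfer it to
$(A,B)$ on $K_\delta$.
\end{proof}

A central eigenpair, on the other hand, splits across all the pieces of
its support. The geometric spacing of the breakpoints makes this happen
for the five central eigenpairs at the same time.

\begin{lemma}
\label{lem:splitting}
Let $(\lambda,x)$ be a central eigenpair with support $J$. Put $k:=a$ if
$J$ is $12$ or $123$, and $k:=b$ if $J=124$. For small $\delta$, the pair
$(A,B)$ has $2k+1$ regular eigenpairs on $K_\delta$, with different
supports, which all tend to $(\lambda,x)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
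Put $Z:=J\cap\{3,4\}$. The points $\tau_1,\ldots,\tau_k$ divide $[-1,1]$
into closed intervals $I_0,\ldots,I_k$, from left to right. Let $Q$ be
one of the $2k+1$ sets
$$
I_0,\ \{\tau_1\},\ I_1,\ \ldots,\ \{\tau_k\},\ I_k,
$$
and define
$$
F_Q:=\cone\bigl(\Gamma(Q)\cup\{e_j:j\in Z\}\bigr).
$$
These cones are distinct. We construct a regular eigenpair with support
$F_Q$.

\smallskip
\noindent\emph{The equation on the span.}
Modulo the vectors $e_j$, $j\in Z$, the path $\Gamma$ is affine on each
$I_i$. A basis of $\Span F_Q$ is therefore formed by these vectors, by
the value of $\Gamma$ at the point of $Q$ nearest to zero and, if $Q$ is
an interval, by the derivative of $\Gamma$ at an interior point of $Q$
where it exists. As $\delta\to0$, the last two vectors tend to $e_1+e_2$
and $d$, respectively.

Let $V_0$ have the columns $e_j$, $j\in Z$, and $e_1+e_2$. Let $V_1$ be
$V_0$ with the additional column $d$. The columns of $V_1$ form a basis
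of the coordinate space of $J$. By \eqref{eq:left-vector} and
$d^\top V_0=0$, the matrix $V_1^\top(A-tB)V_1$ is block triangular, and
$$
\det\bigl(V_1^\top(A-tB)V_1\bigr)
=-2t\,\det\bigl(V_0^\top(A-tB)V_0\bigr).
$$
The left side is a positive multiple of $\chi_J(t)$. Since
$\lambda\neq0$, it follows that $\lambda$ is a simple root of both
determinants. Also, $x$ belongs to the range of $V_0$, and its slack $w$
is orthogonal to the range of $V_1$.

Lemma~\ref{lem:continuation} now gives $(\lambda',x')\to(\lambda,x)$ with
$$
x'\in\Span F_Q,
\qquad
w':=(A-\lambda'B)x'\perp F_Q,
$$
where $\lambda'$ is a simple root of the determinant associated with
$\Span F_Q$. Normalize $x'$ by $x'_1+x'_2=2$, and put
$\tau':=(x'_1-x'_2)/2$. We have $w'_j=0$ for $j\in Z$. For small $\delta$,
we also have $\lambda'>0$ and $w'_j>0$ for $j\in\{3,4\}\setminus Z$, and
$\lambda',w'_3,w'_4$ satisfy \eqref{eq:ratio}.

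\smallskip
\noindent\emph{The inequalities.}
By \eqref{eq:left-vector}, $w'_1-w'_2=-2\lambda'\tau'$. Hence
$$
\psi(\tau):=\langle w',\Gamma(\tau)\rangle
=w'_1+w'_2-2\lambda'\tau'\tau+w'_3g_b(\tau)+w'_4g_a(\tau).
$$
This function vanishes on $Q$. It is affine on each $I_i$, with slope
$$
2\lambda'(p_i-\tau'),
\qquad
p_i:=\frac{w'_3s_{\min\{i,b\}}+w'_4s_i}{2\lambda'}.
$$
Clearly $p_0=0$. Let $1\leq i\leq k$. Either $w'_4>0$, or else $J=124$, in
which case $w'_3>0$ and $i\leq b$. In both cases, \eqref{eq:ratio} gives
$$
\delta R^{2i-1}=\frac{s_i}R<p_i<Rs_i=\delta R^{2i+1}.
$$
Consequently,
\begin{equation}
\label{eq:interlacing}
-1<p_0<\tau_1<p_1<\cdots<\tau_k<p_k<1.
\end{equation}

If $Q=I_i$, the slope on $I_i$ is zero. Thus $\tau'=p_i$, an interior
point of $Q$. If $Q=\{\tau_i\}$, then $\tau'=\tau_i$ because
$x'\in\Span F_Q$. In either case, \eqref{eq:interlacing} shows that the
slopes of $\psi$ are negative to the left of $Q$ and positive to its
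right. So $\psi>0$ outside $Q$. Together with the signs of $w'_3$ and
$w'_4$, this proves that
$$
w'\in K_\delta^*,
\qquad
K_\delta\cap(w')^\perp=F_Q.
$$
In particular, $F_Q$ is a face. Finally,
$$
x'=\Gamma(\tau')+\sum_{j\in Z}\xi_je_j,
\qquad
\xi_j\to x_j>0.
$$
For small $\delta$, every point of $\Span F_Q$ close to $x'$ is a positive
multiple of a vector of the same form, with parameter in $Q$ and positive
coefficients. Thus $x'$ lies in the relative interior of $F_Q$, and
$(\lambda',x')$ is a regular eigenpair with this support.
\end{proof}

Adding the contributions gives the count we need.

\begin{proposition}
\label{prop:subdivision}
For small $\delta>0$, the pair $(A,B)$ has at least $25+6a+4b$ regular
eigenpairs on $K_\delta$.
\end{proposition}

\begin{proof}
Eigenpairs with different limits are different for small $\delta$.
Lemmas~\ref{lem:twenty} and~\ref{lem:splitting} therefore give
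$$
20+3(2a+1)+2(2b+1)=25+6a+4b
$$
regular eigenpairs.
\end{proof}

\section{Proof of the main theorems}
\label{sec:proof-main}

It remains to compare Proposition~\ref{prop:subdivision} with
Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:faces}]
A proper polyhedral cone in $\R^4$ is a cone over a three-dimensional
polytope. By Euler's formula, it has $v+f-2$ faces of dimension two.
Theorem~\ref{thm:upper} gives
$$
c(K)\leq1+2\bigl((v+f-2)+f+2\bigr)=2v+4f+1,
$$
which is (i).

For (ii), put $a:=v-4$ and $b:=f-v$, so that $0\leq b\leq a$. Take
$(A,S_\eta)$ from Proposition~\ref{prop:twenty-five} and $K_\delta$ from
Section~\ref{sec:subdivision}, and set
$$
G:=S_\eta^{1/2},
\qquad
K:=GK_\delta,
\qquad
\widetilde A:=G^{-1}AG^{-1}.
$$
By \eqref{eq:face-numbers}, $K$ has $v$ extreme rays and $f$ facets.
Choosing first $\eta$ and then $\delta$ small places $K$ in any prescribed
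neighborhood of $\R^4_+$. By Proposition~\ref{prop:subdivision} and
Lemma~\ref{lem:invariance}(i), the matrix $\widetilde A$ has at least
$$
25+6a+4b=2v+4f+1
$$
regular eigenpairs on $K$. They continue to a nearby facially simple
matrix $C$, for which their eigenvalues are distinct by
Proposition~\ref{prop:density}. By Lemma~\ref{lem:continuation}, every
matrix close to $C$ has at least $2v+4f+1$ distinct $K$-eigenvalues.
Part (i) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each facet contains at least three faces of dimension two, and each such
face lies in two facets. Thus $3f\leq2(v+f-2)$, that is, $f\leq2v-4$. For
$v=m$, Theorem~\ref{thm:faces}(i) gives
$$
c(K)\leq2m+4(2m-4)+1=10m-15.
$$
Theorem~\ref{thm:faces}(ii), with $f=2m-4$, supplies the cones attaining
this bound.
\end{proof}

The case $m=4$ can be restated for the usual eigenvalue complementarity
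problem of a pair.

\begin{corollary}
Let $A,B\in\R^{4\times4}$, with $B$ symmetric positive definite. The
system $0\leq x\perp(A-\lambda B)x\geq0$ has a nonzero solution for at
most $25$ values of $\lambda$. For $B=S_\eta$, with $\eta>0$ sufficiently
small, some matrix $A$ gives exactly $25$ values.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:invariance}(i), the set of these values is
$\sigma(B^{-1/2}AB^{-1/2},B^{1/2}\R^4_+)$. Apply
Theorem~\ref{thm:faces} and its proof with $a=b=0$, for which
$K_\delta=\R^4_+$.
\end{proof}

For facially simple matrices, equality in Theorem~\ref{thm:upper} passes
to the faces. This also settles order three.

\begin{corollary}
\label{cor:order-three}
For every $m\geq3$, the largest capacity of a proper polyhedral cone in
$\R^3$ with $m$ extreme rays is $2m+3$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the bound $1+2(m+1)$. Take $K$ and $C$ from
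the proof of Theorem~\ref{thm:faces}, with $a=m-3$ and $b=0$. The facet
$H:=G(K_\delta\cap\{x_3=0\})$ has $a+3=m$ extreme rays. Since $C$ attains
the bound of Theorem~\ref{thm:upper}, formula \eqref{eq:signed-count}
shows that every face $F$ of $K$ supports $\lfloor\dim F/2\rfloor$
eigenpairs in even positions. Those with $F\subseteq H$ are eigenpairs of
$C_H$ on $H$, in the Euclidean space $E_H$, with the same positions. There
are $m+1$ of them. The operator $C_H$ is facially simple for $H$, so
\eqref{eq:signed-count} gives $|\sigma(C_H,H)|\geq2m+3$.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

Among proper polyhedral cones with $m$ extreme rays, the largest capacity
is $2m+3$ in order three and $10m-15$ in order four. In both orders, the
signed count of fixed points gives the exact answer. The orthant attains
this maximum in order three. In order four it does not, although it is a
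limit of simplicial cones that do. In particular, the capacity is not
upper semicontinuous at $\R^4_+$ among simplicial cones, and the exclusion
of $25$ in \cite{Adly4} cannot be extended to all symmetric positive
definite matrices $B$ near the identity.

Two questions remain open here. Our subdivision adds at least one facet
with each extreme ray, so we do not know whether $2v+4f+1$ is attained
when $v>f$. For cones with $f$ facets, Theorem~\ref{thm:faces}(i) and the
inequality $v\leq2f-4$ give the bound $8f-7$, whose sharpness we have
proved only for $f=4$. We also do not know whether
Theorem~\ref{thm:upper} is attained by some cone in each order $n\geq5$.

\begin{thebibliography}{99}

\bibitem{Adly3}
S.~Adly,
\emph{Support profiles of full-capacity Pareto spectra of order three},
arXiv:2607.23320, 2026.

\bibitem{Adly4}
S.~Adly,
\emph{The maximum number of Pareto eigenvalues of a real matrix of order
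four is 23},
arXiv:2607.29580, 2026.

\bibitem{AdlyRammal2013}
S.~Adly and H.~Rammal,
\emph{A new method for solving Pareto eigenvalue complementarity problems},
Comput. Optim. Appl. 55 (2013), 703--731.

\bibitem{AdlySeeger2011}
S.~Adly and A.~Seeger,
\emph{A nonsmooth algorithm for cone-constrained eigenvalue problems},
Comput. Optim. Appl. 49 (2011), 299--318.

\bibitem{BaillonSeeger2020}
J.-B.~Baillon and A.~Seeger,
\emph{New results on Pareto spectra},
Linear Algebra Appl. 588 (2020).

\bibitem{BaillonSeeger2021}
J.-B.~Baillon and A.~Seeger,
\emph{On the maximal number of Pareto eigenvalues in a matrix of given
order},
Linear Multilinear Algebra 69 (2021).

\bibitem{GranasDugundji2003}
A.~Granas and J.~Dugundji,
\emph{Fixed Point Theory},
Springer, New York, 2003.

\bibitem{Kielstra2023}
Kielstra, doctoral thesis, 2023, Definition~3.5.1, as cited in
\cite{Adly4}.

\bibitem{PintoSeeger2010}
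A.~Pinto da Costa and A.~Seeger,
\emph{Cone-constrained eigenvalue problems: theory and algorithms},
Comput. Optim. Appl. 45 (2010), 25--57.

\bibitem{Seeger1999}
A.~Seeger,
\emph{Eigenvalue analysis of equilibrium processes defined by linear
complementarity conditions},
Linear Algebra Appl. 292 (1999), 1--14.

\bibitem{SeegerTorki2003}
A.~Seeger and M.~Torki,
\emph{On eigenvalues induced by a cone constraint},
Linear Algebra Appl. 372 (2003), 181--206.

\bibitem{VarkonyiDomokos2006}
P.~L.~V\'arkonyi and G.~Domokos,
\emph{Static equilibria of rigid bodies: dice, pebbles, and the
Poincar\'e-Hopf theorem},
J. Nonlinear Sci. 16 (2006), 255--281.

\end{thebibliography}

\end{document}
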